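# THE SHORTEST ROUTE TO A BOUNDING FORM

Claude

*Autonomous unpublished manuscript*

### Exact orders of growth for almost all value-independent knapsack problems with a fixed number of variables

**Statement of the Problem.** Let $a$ and $b$ be $m\times1$ integer columns with $b>0$, let $c>0$, and consider the problem

$$\text{Minimize } wb\quad\text{subject to } wa\ge c,\quad w\ge0,\quad w \text{ integer.}\tag{1}$$

Glover's all-integer algorithm [6] can act on the constraint only after the column $a$ has been left with a single positive entry, so that it yields a *bounding form*. His *column reduction* (Lemma 4 of [6]) achieves this by subtracting rows of the tableau $(-b\;\;a\;\;I)$ from one another. Both rows must be positive in the column being reduced, and all rows must stay lexicographically negative. In particular, the costs stay nonnegative.

We count the subtraction of any multiple of one row from another as one step. Glover observes that the number of steps depends on the choices made. He suggests that the largest permissible multiple will generally shorten the process, and he leaves the best choices open. We determine how short the process can be made for almost all *value-independent* problems, those with $a=b$.

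These problems can be described by the cost column alone. A *step* on a nonnegative integer vector $v$ replaces $v_r$ by $v_r-hv_s\ge0$, where $r\ne s$, $v_s>0$, and $h$ is a positive integer. The step is a *division* if $h=\lfloor v_r/v_s\rfloor$. Let $L(b)$ be the least number of steps that leave $b$ with one positive component.

When $a=b$, the shortest column reduction has between $L(b)$ and $L(b)+m-1$ steps. Indeed, the lexicographic rule can obstruct only the $m-1$ steps that create a zero. Each of these can be replaced by first equalizing the two components and then subtracting in the permitted direction.

Throughout, $m$ is fixed and logarithms are to base 2. A statement holds for *almost all* $b$ if it holds for a proportion of $\{1,\dots,N\}^m$ that tends to 1 as $N\to\infty$. Put

$$\lambda_m(N)=\begin{cases}\log N, & m=2,\\[2pt] \sqrt{\log N/\log\log N}, & m=3,\\[2pt] \log\log N, & m\ge4.\end{cases}$$

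**Theorem 1.** *For each $m\ge2$ there are constants $\gamma,C>0$ such that, for almost all $b$,*

$$\gamma\,\lambda_m(N)\le L(b)\le C\,\lambda_m(N).$$

The lower bounds also hold when the constraint is only close to the objective.

**Theorem 2.** *Fix $m\ge2$ and $0<\delta\le1$. There is $\gamma>0$ such that, for almost all $b$ and every integer column $a$ with $\max_i|a_i-b_i|\le N^{1-\delta}$,*

*(i) every column reduction of (1) takes at least $\gamma\lambda_m(N)$ steps;*

*(ii) every column reduction that always uses the largest permissible multiple takes at least $\gamma\log N$ steps, however the rows are paired.*

Thus, for almost all value-independent problems in four or more variables, the largest multiples are exponentially worse than the best ones. Three variables behave differently from both two and four. The case $m=2$ of Theorem 1 is classical. For $m\ge3$, the best earlier upper bound that we know is $O(\log N)$. Only row operations are counted here, and the work of finding the multiples is not charged.

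**Tools of the Proof.**

1. A count of the matrices that a short sequence of steps can produce.
2. Estimates showing that few vectors allow a sudden fall in their smallest component.
3. A randomized round of boundedly many steps, which widens the gap between the smallest component and the others while keeping the residues nearly uniform.

Sections I to III state the lemmas. Appendix I contains all proofs, and Appendix II discusses earlier work.

## I. Products of Few Row Subtractions.

Call $E^{rs}(h)=I+h\,e_re_s^{T}$, with $r\neq s$ and $h\ge0$ an integer, a *factor*. A step multiplies the current vector by the inverse of a factor. Hence if $k$ steps lead from $b$ to $v$, then

$$b=Mv,\tag{2}$$

where $M$ is a product of $k$ factors. The current tableau is $M^{-1}$ times the original one. A step with indices $r,s$ changes only component $r$ of $v$ and only column $s$ of $M$.

**Lemma 1.** *Let $b\in\{1,\dots,N\}^m$. If every component was at least $z>0$ just before the last step, then the entries of $M$ in (2) are at most $N/z$.*

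**Lemma 2.** *There is $C=C(m)$ such that, for $k\ge1$ and $X\ge2$, the number of matrices with entries at most $X$ that are products of at most $k$ factors does not exceed*

$$X^{m(m-1)/2}\,(C\log X)^k .$$

The exponent is best possible once $k\ge m(m-1)/2$, as the triangular matrices show. Each further factor therefore contributes only a logarithm. For $m=3$ the exponent equals the number of components of $b$, and this equality is what makes three variables special.

## II. The Lower Bounds.

Fix $0<\theta\le1$. A sequence of steps *reaches depth* $\theta$ if one of its vectors has a component smaller than $N^{1-\theta}$. Each of the next three lemmas holds for almost all $b$.

**Lemma 3.** *For $m=3$, reaching depth $\theta$ takes more than $\frac12\sqrt{\theta\log N/\log\log N}$ steps.*

**Lemma 4.** *For $m\ge2$, reaching depth $\theta$ takes at least $(1-o(1))\log\log N/\log(m^2+1)$ steps. This remains true if row additions that keep $M$ nonnegative are allowed at no cost.*

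**Lemma 5.** *For $m\ge2$, reaching depth $\theta$ by divisions takes at least $\gamma\log N$ of them, where $\gamma=\gamma(m,\theta)>0$. For $m=2$ the same bound holds for arbitrary steps.*

## III. A Rule of Choice That Meets the Bounds.

We work with $n+1$ components, where $n=2$ if $m=3$ and $n=3$ if $m\ge4$. Any other components are left alone until the end.

An $(S,H)$-*position* is an integer vector $(x,y_1,\dots,y_n)$, with its components suitably labelled, such that

$$S\le x<2S,\qquad y_i\ge HS\quad(i=1,\dots,n).$$

Its *residue* is $(x,\;y\bmod x)$. Let $\pi_S$ be the distribution of $(x,u)$ when $x$ is a uniform integer in $[S,2S)$ and, given $x$, the vector $u$ is uniform in $(\mathbb Z/x)^n$. Distance between distributions means total variation distance.

The gap $H$ allows us to replace $y$ by any smaller nonnegative vector in its residue class. We choose one from which a few steps produce a very small component. For example,

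$$(1009,\,30011,\,25013,\,27611)\to(1009,\,6804,\,1806,\,1377)\to(1009,\,9,\,1806,\,1377).$$

The first three steps subtract multiples of 1009, none of them the largest possible. The next two use $6804-3\cdot1806-1377=9$. The ratio of the two smallest components has risen from about 25 to about 112.

**Lemma 6.** *Let $H,H',S'$ be positive integers with $H'\ge2$ and $S'\ge2H^2$, and let $S=H'S'$. Let $\mathcal W$ be a nonempty set of $n\times n$ matrices such that*

*(a) each $W\in\mathcal W$ is a product of at most six factors and has row sums at most $H/4$;*

*(b) the first rows $\ell_W$ of the inverses $W^{-1}$ are pairwise linearly independent and have entries at most $H$ in absolute value.*

*Then there is a randomized rule that, from any $(S,H)$-position, either fails or reaches an $(S',H')$-position in at most $n+6$ steps. The distribution of the outcome depends only on the residue. If the residue has distribution $\pi_S$, then the new residue, with failure counted as an extra value, has distribution within*

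$$\varepsilon=\sqrt{\frac{2H'}{|\mathcal W|}+\frac{6H^2}{S'}}+\frac{2n}{H'}\tag{3}$$

*of $\pi_{S'}$.*

The new gap $H'$ may thus be almost as large as $|\mathcal W|$. For $n=3$ we use a family whose size is of order $H^2$, and each round raises the gap to a power. For $n=2$ we use one of order $H(\log H)^5$, and each round multiplies the gap by about its logarithm.

**Lemma 7.** *There is an absolute constant $C$ with the following property. Let $t_0\ge20$ be an integer, let $N\ge16$, and let $S\le N$ be a power of 2. There is a randomized rule that, from any $(S,2^{t_0})$-position, either fails or produces a positive component smaller than $2^{5t_0}$ in at most $C\lambda_{n+1}(N)$ steps. Its failure probability depends only on the initial residue, and has average at most $C/t_0$ under $\pi_S$.*

A constant gap is therefore enough to begin with. One large quotient in Euclid's algorithm supplies it.

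**Lemma 8.** *There is an absolute constant $C'$ such that, for each fixed $m\ge3$, almost all $b$ satisfy $L(b)\le C'\lambda_m(N)$.*

## IV. Row Additions and Remaining Questions.

Lemma 3(ii) of [6] also permits certain row additions. Until the column $a$ has been reduced, these keep $M$ nonnegative, as we check at the end of Appendix I. For $m\ge4$, therefore, Theorem 2(i) holds even when they are allowed. For $m=3$ we do not know whether they can improve the order.

We also leave open whether the upper bounds of Theorem 1 for $m\ge3$ hold for every positive $b$. They cannot extend to all columns $a$, because a column with just two positive entries confines the reduction to two rows.

## APPENDIX I

**Proof of Lemma 1.** Since $M$ and $v$ are nonnegative, (2) gives $M_{ij}v_j\le N$. Suppose that the last step changed component $r$. For $j\ne r$ we still have $v_j\ge z$, which bounds column $j$. Column $r$ was not changed by the step, and is bounded by applying (2) just before it. ∎

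**Proof of Lemma 2.** For a vector $\omega$ of positive weights, put

$$K_t(\omega)=\{U\in SL_m(\mathbb Z):\ |U_{ij}|\le t\,\omega_j/\omega_i\text{ for all }i,j\},$$

$$V(\omega)=\prod_{i\ne j}\max(1,\omega_j/\omega_i),\qquad \Phi(\omega)=\prod_{i<j}\min(\omega_i,\omega_j).$$

For fixed $\omega$ we have

$$K_tK_{t'}\subseteq K_{mtt'},\qquad K_1^{-1}\subseteq K_{(m-1)!},\qquad |K_t|\le(2t+1)^{m^2}V(\omega).\tag{4}$$

The first two follow on conjugating by $\operatorname{diag}(\omega)$, and the third by counting the choices for each entry. Set $\kappa=2m\cdot m!$ and $C_0=(2m\kappa+1)^{m^2}$.

*Claim. If $\omega'$ agrees with $\omega$ except that $\omega'_s\ge\omega_s$, then $K_\kappa(\omega)K_2(\omega')$ is covered by at most $C_0\,\Phi(\omega')/\Phi(\omega)$ left translates of $K_\kappa(\omega')$.*

Let $D=K_1(\omega)\cap K_1(\omega')$ and $\rho_{ij}=\min(\omega_j/\omega_i,\ \omega'_j/\omega'_i)$. Consider the integer matrices with unit diagonal, with $0\le U_{ij}\le\rho_{ij}$ where $\omega_j>\omega_i$, and with zeros elsewhere. They are triangular after reordering the indices, so they belong to $D$. Hence

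$$|D|\ge\prod_{i\ne j}\max(1,\rho_{ij}).$$

We have $\rho_{ij}=\omega_j/\omega_i$ for $i\ne s$, and $\rho_{sj}=\omega_j/\omega'_s$ for $j\ne s$. Therefore

$$\frac{V(\omega)}{|D|}\le\prod_{j\ne s}\frac{\max(1,\omega_j/\omega_s)}{\max(1,\omega_j/\omega'_s)}=\prod_{j\ne s}\frac{\min(\omega'_s,\omega_j)}{\min(\omega_s,\omega_j)}=\frac{\Phi(\omega')}{\Phi(\omega)}.$$

Choose a maximal set $G\subseteq K_\kappa(\omega)$ for which the sets $gD$, $g\in G$, are disjoint. These sets lie in $K_{m\kappa}(\omega)$, so

$$|G|\le C_0V(\omega)/|D|\le C_0\,\Phi(\omega')/\Phi(\omega).$$

By maximality and (4),

$$K_\kappa(\omega)\subseteq GDD^{-1}\subseteq G\,K_{m!}(\omega').$$

Multiplying on the right by $K_2(\omega')$ proves the claim.

Now consider a product $E_1\cdots E_k$ with entries at most $X$, padded with identity factors if necessary. Let $\omega^i_j$ be the largest power of 2 not exceeding the largest entry in column $j$ of $E_1\cdots E_i$. Then $\omega^0=(1,\dots,1)$. Each factor changes at most one weight and cannot decrease it, and all weights are at most $X$. So there are at most $(2m\log X)^k$ possible sequences $(\omega^i)$.

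If $E_i=E^{rs}(h)$, then the new column $s$ is at least $h$ times column $r$. Thus $h\omega^i_r<2\omega^i_s$, and $E_i\in K_2(\omega^i)$.

Fix the sequence of weights and apply the claim $k$ times, beginning with $I\in K_\kappa(\omega^0)$. The ratios telescope, so all products with this sequence lie in at most $C_0^k\Phi(\omega^k)$ translates of $K_\kappa(\omega^k)$. Their number is at most

$$C_0^{k+1}\,\Phi(\omega^k)V(\omega^k)=C_0^{k+1}\prod_{i<j}\max(\omega^k_i,\omega^k_j)\le C_0^{k+1}X^{m(m-1)/2}.$$

The lemma follows with $C=2mC_0^2$. ∎

**Proof of Lemma 3.** Put

$$k=\Big\lfloor\tfrac12\sqrt{\theta\log N/\log\log N}\Big\rfloor,\qquad Y=(\log N)^{2k+4}.$$

For large $N$ we have $Y^{k+1}\le N^\theta$. Almost all $b$ have every component at least $N/Y$. Suppose that such a $b$ reaches depth $\theta$ within $k$ steps, and let $z_i$ be the smallest component after $i$ steps.

Since $N^{1-\theta}\le N/Y^{k+1}$, there is a first $i\le k$ with $z_i<z_{i-1}/Y$. Write $z=z_{i-1}$. Then $z\ge N/Y^k\ge Y$.

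After step $i$, the changed component is less than $z/Y$, and one of the other two equals $z$. (If the changed component itself had the value $z$, so did the component subtracted from it.) By Lemma 1, the entries of $M$ are at most $N/z$.

Make one more step, dividing the remaining component by the one equal to $z$. This changes only the column of $M$ belonging to the component $z$, and (2) still bounds that column by $N/z$. We now have $b=Mv$, where

- $M$ is a product of at most $k+1$ factors, with entries at most $N/z$;
- all components of $v$ lie in $[0,z]$, and one is less than $z/Y$.

Let $Z$ be the power of 2 with $Z\le z<2Z$. Since $Y<2Z$, there are at most $3(2Z)^2(4Z/Y)=48Z^3/Y$ choices of $v$ for a given $Z$. By Lemma 2 there are at most $(2N/Z)^3(C\log2N)^{k+1}$ choices of $M$. Summing over $Z$, the proportion of such $b$ is at most

$$384\,(1+\log N)\,(C\log 2N)^{k+1}/Y .$$

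For large $N$ we have $C\log2N\le(\log N)^2$, so this is $O(1/\log N)$. ∎

**Proof of Lemma 4.** Let $X_0=\log N$ and $X_{i+1}=X_i^{m^2+1}$, and let $k$ be the last index with $X_k\le N^\theta$. Then $k\sim\log\log N/\log(m^2+1)$.

Call $b$ *exceptional at level* $i<k$ if, for some $M\in SL_m(\mathbb Z)$ with entries in $[0,X_i]$, a component of $M^{-1}b$ lies in $[0,N/X_{i+1})$. There are at most $(2X_i)^{m^2}$ such matrices. Each component is a nonzero integer linear form in $b$. Fixing all coordinates but one with a nonzero coefficient shows that it falls in the interval for a proportion at most $2/X_{i+1}$ of all $b$.

The exceptional proportion at level $i$ is thus at most $2^{m^2+1}m/X_i$, and the sum over $i$ tends to 0. So almost all $b$ are exceptional at no level and have every component at least $N/X_0$.

For these $b$, Lemma 1 and induction show that after $i\le k$ steps every component is at least $N/X_i\ge N^{1-\theta}$. Row additions lower no component, and the proof of Lemma 1 needs only $M\ge0$. The argument therefore covers the additions in the statement. ∎

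**Proof of Lemma 5.** Let $\sigma=1+\theta/(2m)$ and $\zeta=\sum_{h\ge1}h^{-\sigma}$. For a nonnegative vector $v$ with at most one zero, let $g(v)$ be the product of its $m-1$ largest components. Give $v$ the weight $g(v)^{-\sigma}$.

A positive vector that leads to $v$ in one division has the form $v+hv_se_r$, where $h\ge1$ and $v_r<v_s$. Let $P$ and $\mu$ be the product and the minimum of the $v_i$ with $i\ne r$. Then

$$g(v)=P\max(v_r,\mu)/\mu\le Pv_s/\mu,\qquad g(v+hv_se_r)=P(v_r+hv_s)/\mu\ge h\,g(v).$$

So the positive predecessors of $v$ together weigh at most $m^2\zeta$ times as much as $v$.

The first vector of a sequence to have a component below $N^{1-\theta}$ has at most one zero. All such vectors together weigh at most $2m\zeta^{m-1}N^{1-\theta}$. Each $b$ in the cube weighs at least $N^{-(m-1)-\theta/2}$. Hence the number of $b$ that reach depth $\theta$ within $k$ divisions is

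$$O\big((m^2\zeta)^k\,N^{m-\theta/2}\big).$$

This is $o(N^m)$ for $k\le\theta\log N/(4\log(m^2\zeta))$.

Finally let $m=2$, and take a shortest sequence of arbitrary steps reaching depth $\theta$. Consecutive steps change different components, since otherwise they could be merged. So every step but the last leaves the changed component no larger than the other. Equality is impossible, because raising $h$ by 1 would then finish sooner. These steps are therefore divisions, and the last step may be replaced by a division too. ∎

**Proof of Lemma 6.** *The rule.* Let $(x,u)$ be the residue. Let $J$ be the set of integers in $[S',2S')$, which lies in $[0,x)$. Call $W$ *suitable* if $\ell_Wu\bmod x\in J$. If no matrix is suitable, the rule fails. Otherwise choose a suitable $W$ uniformly, and define $y'$ by

$$y'\equiv W^{-1}u\pmod x,\qquad y'_1\in J,\qquad x\le y'_i<2x\quad(i\ge2).$$

Then $Wy'\equiv y\pmod x$. Each component of $Wy'$ is positive and less than $(H/4)\cdot2x<HS$. So at most $n$ steps, subtracting multiples of $x$, take $y$ to $Wy'$.

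Removing the factors of $W$ from the left takes $Wy'$ to $y'$ in at most six further steps, through positive vectors. Since $x\ge S=H'S'$, the result $(y'_1,x,y'_2,\dots,y'_n)$ is an $(S',H')$-position. It is determined by $(x,u,W)$.

*The number of suitable matrices.* Fix $x$, let $u$ be uniform, and let $\nu(u)$ be the number of suitable matrices. Each $W$ is invertible modulo $x$, so

$$\mu:=\mathbb E\,\nu=|\mathcal W|\,S'/x\ge|\mathcal W|/(2H').$$

For $W\ne W'$, the rows $\ell_W,\ell_{W'}$ have a nonzero $2\times2$ minor $\Delta$ with $|\Delta|\le2H^2$. Let $d=\gcd(\Delta,x)\le2H^2$. The pair $(\ell_Wu,\ell_{W'}u)$ is uniform on a subgroup of $(\mathbb Z/x)^2$. By the adjugate formula, this subgroup contains $\Delta(\mathbb Z/x)^2=d(\mathbb Z/x)^2$.

Given their classes modulo $d$, the two values are therefore independent and uniform in those classes. Each class has $x/d$ elements, of which at most $S'/d+1$ lie in $J$. So both matrices are suitable with probability at most $((S'+2H^2)/x)^2$. Using $2H^2\le S'$, we obtain

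$$\frac{\operatorname{Var}\nu}{\mu^2}\le\frac1\mu+\Big(1+\frac{2H^2}{S'}\Big)^2-1\le\frac{2H'}{|\mathcal W|}+\frac{6H^2}{S'}.$$

*The new residue.* For each $x$, replace the uniform distribution of $u$ by the one with probabilities $\nu(u)/(\mu x^n)$. The distance between the two is $\frac12\mathbb E|\nu/\mu-1|$. By the Cauchy–Schwarz inequality, this is at most the square root in (3).

Under the modified distribution the rule never fails, and all pairs $(u,W)$ with $W$ suitable are equally likely. Hence $W^{-1}u$ is uniform on $J\times(\mathbb Z/x)^{n-1}$.

It follows that $y'_1$ is uniform on $J$ and independent of $x$. Given $y'_1$, the integer $x$ is uniform on an interval of length $S$. Given both, the other $y'_i$ are independent and uniform on intervals of length $x\ge S$.

A uniform integer from an interval of length at least $S$ has a residue modulo $y'_1$ within $y'_1/S\le2/H'$ of uniform. Applying this to the $n$ large components in turn gives the last term of (3). ∎

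**Proof of Lemma 7.** *The families.* Let $H=2^\tau$, where $\tau\ge20$ is an integer.

For $n=3$, take the matrices $W=E^{12}(h)E^{13}(h')$ with $0\le h,h'<H/8$. Here $\ell_W=(1,-h,-h')$, conditions (a) and (b) hold, and $|\mathcal W|=H^2/64$. Put $\varphi(\tau)=\lfloor3\tau/2\rfloor$.

For $n=2$, take the matrices

$$W=E^{21}(h_1)E^{12}(h_2)E^{21}(h_3)E^{12}(h_4)E^{21}(h_5)E^{12}(h_6),$$

where $2^{k_i}\le h_i<2^{k_i+1}$ for some positive integers $k_1,\dots,k_6$ with sum $\tau-8$. The row sums are at most $\prod(1+h_i)\le2^{\tau-2}$.

We have $\ell_W=(W_{22},-W_{12})$, and $W_{22}/W_{12}$ is the continued fraction $[h_1;h_2,\dots,h_6]$. Since $h_6\ge2$, different choices give different fractions. So (a) and (b) hold, and

$$|\mathcal W|=2^{\tau-8}\binom{\tau-9}{5}.$$

Put $\varphi(\tau)=\tau+\lfloor\log\tau\rfloor$.

In both cases $\tau<\varphi(\tau)\le2\tau$. If $H'=2^{\varphi(\tau)}$ and $S'\ge H^3$, then (3) gives $\varepsilon=O(\tau^{-2})$ with an absolute constant.

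*The rounds.* Suppose that we are at a $(2^p,2^t)$-position, where initially $2^p=S$ and $t=t_0$. If $p<5t_0$, then $x<2^{5t_0}$ and we stop. Otherwise let

$$\tau=\min(t,\lfloor p/5\rfloor).$$

The vector is also a $(2^p,2^\tau)$-position. Apply Lemma 6 with $H=2^\tau$, $H'=2^{\varphi(\tau)}$ and $S'=2^{p-\varphi(\tau)}\ge H^3$. This replaces $(p,t)$ by $(p-\varphi(\tau),\varphi(\tau))$. The sequence of parameters is not random, and $\tau\ge t_0$ throughout.

Call a round *early* if $t<\lfloor p/5\rfloor$, and *late* otherwise. A late round is followed only by late rounds. Over the early rounds $\tau$ strictly increases. Over the late rounds it strictly decreases, since $p$ falls by more than 5 each time. So each value of $\tau$ occurs at most twice.

Each round is a random mapping of residues, and such a mapping does not increase the distance between two distributions. The errors therefore add, and the average failure probability is

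$$O\Big(\sum_{\tau\ge t_0}\tau^{-2}\Big)=O(1/t_0).$$

A late round multiplies $p$ by at most $4/5$, so there are $O(\log\log N)$ late rounds. The values $\tau_1,\dots,\tau_q$ in the early rounds satisfy

$$\tau_{i+1}=\varphi(\tau_i),\qquad \sum_i\tau_i\le\log N.$$

For $n=3$ they grow geometrically, so $q=O(\log\log N)$.

For $n=2$ we have $\tau_i\ge i$, hence $\tau_{i+1}\ge\tau_i+\lfloor\log i\rfloor$ and $\tau_i=\Omega(i\log i)$. Thus $q^2\log q=O(\log N)$, which gives $q=O(\lambda_3(N))$.

Each round takes at most nine steps. ∎

**Proof of Lemma 8.** Fix $t_0\ge20$, and put $H=2^{t_0}$ and $A=H^2$. We may assume $b_1\ge b_2$, at the cost of doubling the count of exceptions. Run Euclid's algorithm on $(b_1,b_2)$, stopping at the first pair $(y,x)$ with $y\ge Ax>0$.

Almost every real number has unbounded partial quotients [9]. Also, any finite initial part of the continued fraction is constant near an irrational number. So there is $K=K(t_0)$ such that the stop occurs within $K$ divisions on an open set of real pairs of relative measure greater than $1-1/t_0$. For large $N$, it then occurs within $K$ divisions for all but a proportion $O(1/t_0)$ of the integer pairs.

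Discard the other pairs. Discard also those $b$ for which one of $b_3,\dots,b_{n+1}$ is less than $N/H$. These form a further proportion $O(1/t_0)$.

Group the remaining pairs by their list of quotients $q_1,\dots,q_j$, all of which are less than $A$. Within a group,

$$\begin{pmatrix}b_1\\ b_2\end{pmatrix}=Q\begin{pmatrix}y\\ x\end{pmatrix},\qquad Q=\prod_{i=1}^{j}\begin{pmatrix}q_i&1\\1&0\end{pmatrix}.$$

The first row $(\alpha,\beta)$ of $Q$ satisfies $\alpha\ge1$ and $\alpha\ge\beta\ge0$. Put $T_Q=N/\alpha$, so that $y\le T_Q$ and $x\le T_Q/A$.

The real triangle $\{x>0,\ y\ge Ax,\ \alpha y+\beta x\le N\}$ has area at least $T_Q^2/(4A)$. Its image under $Q$ has the same area and lies in $[0,N]^2$. The images for different lists are disjoint, because a point of the image has quotients $q_1,\dots,q_j$ followed by one that is at least $A$. Hence

$$\sum_Q T_Q^2/A\le4N^2.\tag{5}$$

Fix $Q$ and a power of 2, $S\le T_Q/A$. The retained vectors $(x,y,b_3,\dots,b_{n+1})$ with $S\le x<2S$ are $(S,H)$-positions, since $y\ge AS$ and $N/H\ge HS$. At most $(2T_Q/x)(2N/x)^{n-1}$ of them have any given residue $(x,u)$. By Lemma 7, their failure probabilities sum to at most

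$$2^nT_QN^{n-1}S\cdot C/t_0 .$$

Sum over $S$, and then over $Q$ using (5). The total is at most $2^{n+3}N^{n+1}C/t_0$. In particular, the vectors on which the rule is certain to fail form a proportion $O(1/t_0)$.

So for all but a proportion $O(1/t_0)$ of all $b$, some sequence of at most $K+C\lambda_m(N)$ steps produces a positive component below $2^{5t_0}$. Euclid's algorithm, applied to this component and each of the others in turn, finishes in $O(mt_0)$ steps.

For $N$ large in terms of $m$ and $t_0$, the total is at most $2C\lambda_m(N)$. Since $C$ does not depend on $t_0$, and $t_0$ is arbitrary, the lemma follows. ∎

**Proofs of Theorems 1 and 2.** A complete reduction of $b$ creates a zero, and so reaches depth 1. Lemmas 3, 4 and 5 therefore give the lower bounds of Theorem 1. The upper bounds come from Euclid's algorithm for $m=2$ and from Lemma 8 for $m\ge3$.

For Theorem 2 take $\theta=\delta/(2m)$. Suppose that the current costs $v$ are all at least $N^{1-\theta}$. By (2), the entries of $M$ are at most $N^\theta$. Those of $M^{-1}$ are then at most $(m-1)!\,N^{(m-1)\theta}$ in absolute value. For large $N$, the current constraint column satisfies

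$$(M^{-1}a)_i\ge v_i-m!\,N^{(m-1)\theta+1-\delta}\ge N^{1-\theta}\big(1-m!\,N^{-\delta/2}\big)>0\quad\text{for all } i.$$

Thus every column reduction reaches depth $\theta$, and (i) follows from Lemmas 3, 4 and 5.

While the costs are positive, a step with the largest permissible multiple is a division, except possibly when the division would create a zero. In that event the division itself would reach depth $\theta$. So a reduction by $k$ such steps yields a sequence of at most $k$ divisions reaching depth $\theta$. Lemma 5 gives (ii).

It remains to verify the assertion of Section IV. Glover permits row $s$ to be added to row $r$ only when some constraint column has its sole positive entry in row $s$, both before and after the addition. Until $a$ has been reduced, this must be a column $j$ of $R=M^{-1}$, the transformed identity block.

The addition changes only column $s$ of $M$. Write $M_i$ for the columns after the addition. Then $MR=I$ gives

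$$R_{sj}M_s=e_j+\sum_{i\ne s}|R_{ij}|\,M_i\ge0 .$$

So $M$ stays nonnegative, and both Lemma 4 and the estimate for $M^{-1}a$ still apply. ∎

## APPENDIX II

### Earlier Reduction Methods Compared

A reduction of $b$ computes the greatest common divisor of its components, so the closest earlier work concerns Euclid's algorithm and its extensions. For two numbers, Heilbronn [7] and Dixon [5] determined the average and the typical number of divisions. Both are of order $\log N$.

For more numbers, Bradley [3] extended Lamé's logarithmic upper bound. Berthé, Creusefond, Lhote and Vallée [1] analyzed the method that treats the numbers two at a time. Berthé, Lhote and Vallée [2] showed that Brun's method, which divides the largest number by the second largest, also takes order $\log N$ steps on average. Each of these results concerns a particular rule. Lemma 5 shows that no rule built from divisions has a better order on almost all inputs. Theorem 1 gives the exact order when the multiples are free.

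The sign restriction is essential. Carter and Keller [4] proved that, for $m\ge3$, every matrix in $SL_m(\mathbb Z)$ is a product of a bounded number of elementary matrices with multipliers of either sign. With unrestricted row operations, a bounded number of steps therefore reduces any column. If each addition or subtraction is instead charged separately, the order is logarithmic; see Riley [10].

Van den Dries and Moschovakis [12] proved a worst-case lower bound of order $\log\log N$ for deciding whether two numbers are coprime by addition, subtraction and division with remainder. Their model has no freely chosen multiples.

Two devices in our proofs are borrowed. The maximal family of disjoint translates in Lemma 2 is Ruzsa's covering argument [11]. The passage from approximate pairwise independence to approximate uniformity in Lemma 6 follows the leftover hash lemma of Impagliazzo, Levin and Luby [8].
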